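# Budgeted Continuous-Armed Bandits with Concave Rewards: The Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Budgeted Continuous-Armed Bandit (BCAB) problem, each pull yields a random reward and a random cost, and play ends when a budget $B$ is spent. Trovò, Paladino, Restelli and Gatti obtained regret $\tilde O(B^{\frac{d+1}{d+2}})$, where $d$ is the zooming dimension of the reward-to-cost ratio. We determine how far this can be improved when the expected reward is concave. The arms form $[0,1]^D$ with $D$ fixed, both means are Lipschitz, the mean cost is bounded away from zero, and $d\in(0,D]$ is measured on the whole near-optimal set. We prove minimax lower bounds, and upper bounds matching them up to logarithms, in which an effective dimension replaces $d$. If the mean cost is also concave, this dimension is $d/2$. If the mean cost is known but has arbitrary shape, it is an explicit max–min value, equal to $d(1-2^{-D/d})$ when $d$ is an integer dividing $D$. If the cost is neither concave nor known, or if the learner sees only noisy values of the ratio, the exponent cannot be improved.

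## 1 Introduction

A bandit learner picks one arm at a time and sees the outcome of that arm only. In budgeted problems each pull also consumes a resource, so the best arm is the one with the largest expected reward per unit of expected cost. Trovò et al. [17] introduced the version with a continuum of arms, such as bids or prices. They observed that the ratio of the two means is Lipschitz, and they analysed their B–Zoom algorithm through an auxiliary bandit problem whose payoff is this ratio.

Often more is known about the two means than about their ratio. Rewards commonly show diminishing returns. Costs may show volume discounts, or may follow a posted price list. These assumptions do not make the problem convex: a ratio of concave functions can have many narrow peaks. We ask how much such knowledge is worth, and whether it survives the passage to the ratio.

**Related works** Budgeted bandits with finitely many arms are studied in [3, 5]. Without budgets, the Lipschitz rates and their lower bounds come from [4, 10, 11], with instance-dependent refinements in [14]. For a concave payoff, regret $\tilde O(\sqrt T)$ over $T$ rounds is possible [1], but our objective is not concave. For payoffs with Lipschitz gradient the rate is $T^{\frac{D+2}{D+4}}$ [12], but our functions need not be differentiable. The closest work on estimation is [16], which learns a univariate convex function in the supremum norm by adaptive sampling, with no charge for sampling poor arms.

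Several of our tools are borrowed. Elimination on dyadic cubes is standard; see [7]. Our leave-one-out sampling argument adapts the inference dimension technique of [9], and the quantity it needs is a real-valued form of the star number [8]. The pairing of a convex set with its polar appears in polytope approximation [2]. The device of adding a point to its slope goes back to Minty [13] and Dudley [6].

**Original contributions** For concave Lipschitz rewards, under the assumptions of Section 2, we show that the minimax regret is $B^{\frac{q+1}{q+2}}$ up to logarithms, with $q$ as follows.

| Setting | $q$ | Exponent when $D=1$ |
|---|---|---|
| I. Concave cost | $d/2$ | $\frac{d+2}{d+4}$ |
| II. Known Lipschitz cost | $d^*(d,D)$ | $\frac{2d+1}{3d+2}$ |
| III. Unknown Lipschitz cost | $d$ | $\frac{d+1}{d+2}$ |
| IV. Concave cost, only the ratio observed | $d$ | $\frac{d+1}{d+2}$ |

The rates in I and II are the main results and, to our knowledge, are new even for $D=1$, the case of [17]. In II the ambient dimension enters the exponent. For $d=1$ and $D=1,2,3,\dots$ the exponents are $\frac35,\frac7{11},\frac{15}{23},\dots$, which approach the zooming exponent $\frac23$ without reaching it. Comparing I with IV shows that reducing the problem to the ratio loses a power of $B$. Setting III is the classical lower bound, included to show that some knowledge of the cost is needed.

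## 2 Problem formulation

The arms form $\mathcal A=[0,1]^D$, with the Euclidean norm. Pulling $x_t$ returns a pair $(r_t,c_t)\in[0,1]^2$ whose law, given the past, depends only on $x_t$. The means $\mu_r$ and $\mu_c$ are $L$-Lipschitz, and $\mu_c\ge\lambda$. The learner knows $B$, $L>0$ and $\lambda\in(0,1)$.

Let $\tau$ be the first round at which the total cost exceeds $B$. The profit is $\sum_{t<\tau}r_t$. The regret $\mathcal R(B)$ is the best expected profit attainable with known laws, minus the learner's expected profit. We write
$$\mu=\mu_r/\mu_c,\qquad \mu^*=\max\mu,\qquad \Delta=\mu^*-\mu,\qquad X_h=\{x:\Delta(x)\le h\}.$$

**Definition 1.** *An instance has zooming dimension at most $d$, with multiplier $Z$, if for every $h\in(0,1]$ the set $X_h$ can be covered by at most $Zh^{-d}$ balls of radius $h$.*

As in [4], the whole near-optimal set is counted. The definition in [11, 17] counts only gaps between $h/2$ and $h$, so it admits all our instances, up to a change of multiplier. Our lower bounds therefore hold under either definition. Our upper bounds are proved under Definition 1.

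Fix $d\in(0,D]$. The symbols $c,C$ denote positive constants depending only on $D,d,L,\lambda,Z$. By subdividing balls, for any constant $K$ the set $X_{Kh}$ is covered by $Ch^{-d}$ balls of radius $h$, for all $h\le1$.

Throughout, **$\mu_r$ is concave**. We consider four settings.

- **I.** The function $\mu_c$ is concave and unknown.
- **II.** The function $\mu_c$ is given to the learner.
- **III.** Nothing further is assumed about $\mu_c$.
- **IV.** The function $\mu_c$ is concave, but the only observation in round $t$ is $\mu(x_t)$ plus independent standard Gaussian noise.

Setting IV models a learner confined to the auxiliary problem in the proof of [17, Theorem 2].

**Definition 2.** *For $b\in[0,1]^D$ let $\Psi_b(s)=\sum_{i=1}^D\min\{(s-b_i)_+,\,b_i\}$, and set*
$$d^*=\max_{b\in[0,1/2]^D}\ \min_{s\in[0,1]}\ \big\{d(1-s)+\Psi_b(s)\big\}.$$
*The effective dimension $q$ is $d/2$ in setting I, $d^*$ in setting II, and $d$ in settings III and IV.*

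**Lemma 1.** *We have $\frac{dD}{d+D}\le d^*\le d(1-2^{-D/d})$. The upper bound is attained when $d$ is an integer dividing $D$. If $d\le1$, then $d^*=d\big(1-(\frac d{d+1})^D\big)$.*

*Proof.* Let $m\ge d$ be a divisor of $D$ and put $\gamma=1+m/d\ge2$. Assign each of the values $\gamma^{-1},\dots,\gamma^{-D/m}$ to $m$ coordinates of $b$. For each such value $\beta$, the function $d(1-s)+\Psi_b(s)$ has slope $m-d\ge0$ on $[\beta,2\beta]$ and slope $-d$ on $[2\beta,\gamma\beta]$. Its net change over $[\beta,\gamma\beta]$ is zero. Its minimum is thus attained at $s=\gamma^{-D/m}$, so $d^*\ge d(1-\gamma^{-D/m})$. The choices $m=D,d,1$ give the three lower bounds.

For the upper bounds, take an optimal $b$ in increasing order and let $u=d-d^*\ge0$. Then $\Psi_b(s)\ge sd-u$ on $[0,1]$. At $s=b_i$ this gives $b_id\le u+\sum_{j<i}b_j$, so by induction $u+\sum_{j\le i}b_j\le u(1+1/d)^i$. At $s=1$ we obtain $d\le u(1+1/d)^D$. This settles the case $d\le1$ and shows that $u>0$ always.

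Each positive $b_i$ contributes $\ln2$ to $\int_0^\infty\Psi_b(s)s^{-2}\,\mathrm ds$. Since $\Psi_b\ge d-u$ on $[1,\infty)$,
$$D\ln2\ \ge\ \int_{u/d}^1\frac{sd-u}{s^2}\,\mathrm ds+(d-u)\ =\ d\ln(d/u).$$
Hence $u\ge d\,2^{-D/d}$. □

In particular, $d/2<d^*<d$ whenever $d<D$. The next standard lemma converts regret into gaps.

**Lemma 2.** *Let $T=\lceil2B/\lambda\rceil$. For every policy, continued arbitrarily after $\tau$,*
$$\lambda\,\mathbb E\sum_{t\le\lfloor B\rfloor}\Delta(x_t)-C\ \le\ \mathcal R(B)\ \le\ \mathbb E\sum_{t\le T}\Delta(x_t)+C.$$

*Proof.* The Azuma–Hoeffding inequality gives $\mathbb P(\tau>t)\le e^{-\lambda^2t/2}$ for $t\ge T$, so $\mathbb E(\tau-T)_+\le C$. Let $G=\mathbb E\sum_{t\le\tau}\mu_c(x_t)\Delta(x_t)$. By optional stopping,
$$\mathbb E\sum_{t\le\tau}r_t=\mu^*\,\mathbb E\sum_{t\le\tau}c_t-G.$$
The total cost lies in $(B,B+1]$, so the expected profit is within $1/\lambda$ of $\mu^*B-G$. We have $G\ge0$, with equality when an optimal arm is always pulled. Hence $|\mathcal R(B)-G|\le2/\lambda$. Finally, $\tau>B$, $\lambda\le\mu_c\le1$ and $\Delta\le1/\lambda$. □

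## 3 The proposed method

We first give the algorithm that our lower bounds will match. It measures a small random subset of the surviving arms and deduces the values of the others from concavity.

### 3.1 The B–Infer algorithm

Let $\kappa=3D+2$ and $M=(8\kappa+L\sqrt D)/\lambda^2$. The algorithm uses neither $d$ nor $Z$.

> **Algorithm 1: B–Infer** (settings I and II)
>
> Start with the single active cube $\mathcal A$. In phase $k=0,1,\dots$, with $\varepsilon=2^{-k}$:
>
> 1. Let $S_k$ be the set of centres of the active cubes.
> 2. Let $\hat r=\text{Estimate}(\mu_r)$. Let $\hat c=\mu_c$ if it is known, and $\hat c=\text{Estimate}(\mu_c)$ otherwise.
> 3. Put $\hat\mu=\hat r/\max\{\lambda,\hat c\}$. Discard each cube whose centre has $\hat\mu<\max_{S_k}\hat\mu-2M\varepsilon$.
> 4. Split each remaining cube into $2^D$ equal cubes.
>
> **Estimate($f$).** Let $U=S_k$, and let $\mathcal F$ be the set of all concave $L$-Lipschitz functions on $\mathcal A$. For $j=kD,kD-1,\dots,0$:
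>
> 1. Select each $x\in U$ independently with probability $2^{-j}$.
> 2. Pull each selected $x$ for $\lceil(D+1)\varepsilon^{-2}\ln B\rceil$ rounds. Keep in $\mathcal F$ only the functions whose value at $x$ is within $\varepsilon$ of the sample mean for $f(x)$.
> 3. Remove from $U$ every arm at which all members of $\mathcal F$ agree to within $4\kappa\varepsilon$.
>
> Return any member of $\mathcal F$, or zero if $\mathcal F$ is empty.

A selected arm always leaves $U$, so $U$ is empty at the end. In settings III and IV we instead measure every arm of $S_k$ and use the sample means. In IV we take four times as many pulls, and the sample mean serves as $\hat\mu$.

### 3.2 Theoretical analysis

**Theorem 1.** *In each of the four settings, for every instance of zooming dimension at most $d$ with multiplier $Z$ and every $B\ge3$, the algorithm above satisfies*
$$\mathcal R(B)\le C(\ln B)^{D+2}B^{\frac{q+1}{q+2}}.$$

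We use two classical facts [15].

- *Minkowski–Radon.* A nonnegative affine function on a compact convex set of dimension at most $D$ takes, at the centroid, at least $1/(D+1)$ of its maximum.
- *John.* Every convex body $K\subset\mathbb R^D$ satisfies $z+J\subseteq K\subseteq z+DJ$ for some point $z$ and some ellipsoid $J$ centred at the origin.

We write $K^\circ=\{w:w\cdot v\le1\ \forall v\in K\}$ for the polar, and $\mathcal B(h)$ for the ball of radius $h$ about the origin. The polar of a centred ellipsoid has the same principal directions and reciprocal semi-axes.

*Proof.* Step 1 describes the sets of arms whose values cannot be deduced from one another. Step 2 bounds their size. Step 3 turns this into a regret bound.

**Step 1.** Call a finite set $S$ *$\delta$-exposed* if there are affine functions $\ell_x$, $x\in S$, with slopes of norm at most $L$, such that
$$\ell_x(x)\ge\ell_y(x)+\delta\qquad\text{for all distinct }x,y\in S.$$
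Fix a concave $L$-Lipschitz function $f$. Call $x$ *free over* a set $Q$ if some concave $L$-Lipschitz function is within $\delta$ of $f$ on $Q$ and differs from $f$ by more than $\kappa\delta$ at $x$.

**Lemma 3.** *Let $S$ be a finite set of interior points of $\mathcal A$, each free over the others. Then $S$ is a union of two $\delta$-exposed sets.*

*Proof.* Let $g=-f$, and let $g_x$ be the negative of a witness for $x$. These functions are convex. Split $S$ into $S_+$ and $S_-$ according to the sign of $g_x(x)-g(x)$.

For $x\in S_+$ let $\ell_x$ support $g_x$ at $x$. Then $\ell_x(x)>g(x)+\kappa\delta$, while $\ell_y(x)\le g_y(x)\le g(x)+\delta$ for $y\ne x$. So $S_+$ is $\delta$-exposed.

For $y\in S_-$ let $P_y$ be the set of affine functions $\ell$ with slope of norm at most $L$ such that
$$\ell(y)=g(y)-\delta,\qquad \ell\le g+\delta\ \text{ on }S_-.$$
It is compact, convex and of dimension at most $D$. It is nonempty, since it contains a lowered supporting function of $g$. Let $\ell_y$ be its centroid.

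Take $x\in S_-\setminus\{y\}$. Lower a supporting function of $g_x$ at $y$ until its value there is $g(y)-\delta$. The result lies below $g_x$, so it belongs to $P_y$ and is at most $g(x)-\kappa\delta$ at $x$. Thus the nonnegative affine map $\ell\mapsto g(x)+\delta-\ell(x)$ has maximum at least $(\kappa+1)\delta$ on $P_y$. By Minkowski–Radon it is at least $3\delta$ at $\ell_y$. This says that $\ell_y(x)\le g(x)-2\delta=\ell_x(x)-\delta$. □

**Step 2.** For $\delta\le1/2$, let $N(\delta)$ be the largest size of a $\delta$-exposed set $S\subseteq X_{4M\delta}$ whose points are at distance at least $\delta/4$ from the boundary of $\mathcal A$. We attach to each point of such a set an ellipsoid of arms and an ellipsoid of slopes.

**Lemma 4.** *There are centred ellipsoids $E_x$ and sets $W_x$, $x\in S$, with these properties.*

1. *$x+E_x\subseteq\mathcal A$, and $2\mu_r(x)-\mu_r(x+v)-\mu_r(x-v)\le\delta$ for $v\in E_x$.*
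2. *$W_x$ is a translate of $\frac{\delta}{64D}E_x^\circ$, and $W_x\subseteq\mathcal B(C)$.*
3. *If $x\ne x'$, $p\in x+E_x$, $p'\in x'+E_{x'}$, $\theta\in W_x$ and $\theta'\in W_{x'}$, then $(p-p')\cdot(\theta-\theta')>0$.*

*Proof.* Let $F=\max_y\ell_y-\mu_r$, a convex $2L$-Lipschitz function on $\mathcal A$, and let $\eta=\delta/16$. Fix $x$. Let $\sigma$ be the slope of $\ell_x$ plus a subgradient of $-\mu_r$ at $x$, and define
$$\Phi(v)=F(x+v)-F(x)-\sigma\cdot v,\qquad V=\{v:x+v\in\mathcal A,\ \Phi(v)\le\eta\}.$$
The function $\Phi$ is the sum of two nonnegative terms: the excess of $\max_y\ell_y$ over $\ell_x$, and the excess of $-\mu_r$ over its supporting function. The convex body $V$ contains $\mathcal B(c\delta)$, so $\eta V^\circ\subseteq\mathcal B(C)$.

By John's theorem, $z+J\subseteq V^\circ\subseteq z+DJ$. Since $0\in V^\circ$, we have $z\in DJ$. Hence $V^\circ\subseteq2DJ$ and $V\supseteq J^\circ/(2D)$. Set
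$$E_x=J^\circ/(4D),\qquad W_x=\sigma+\eta(z+J).$$
Then $2E_x\subseteq V$, and properties 1 and 2 follow.

For property 3, write $p=x+v$ and $\theta=\sigma+\eta w$, with $v\in E_x$ and $w\in V^\circ$. Whenever $x+u\in\mathcal A$, we have $\eta\,w\cdot u\le\eta+\Phi(u)$. Indeed, either $u\in V$, or $\eta u/\Phi(u)\in V$ by convexity. Also $\Phi(v)\le\eta$ and $w\cdot v\ge-1$. Therefore
$$F(x+u)-F(p)-\theta\cdot(x+u-p)=\Phi(u)-\Phi(v)-\eta\,w\cdot u+\eta\,w\cdot v\ge-3\eta.$$
Apply this at the midpoint $m=(p+p')/2$, do the same for $(p',\theta')$, and average:
$$\tfrac14(p-p')\cdot(\theta-\theta')\ \ge\ \tfrac12\big(F(p)+F(p')\big)-F(m)-3\eta. \tag{1}$$

For $y\ne x$, the affine function $\ell_y-\ell_x$ is at most $-\delta$ at $x$ and at most $\eta$ at $x+2v$. So it is at most $-(\delta-\eta)/2$ at $p$. The same holds for $x'$ and $p'$. An index attaining $\max_y\ell_y(m)$ differs from at least one of $x,x'$. Using also the convexity of $-\mu_r$, we get
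$$\tfrac12\big(F(p)+F(p')\big)-F(m)\ge(\delta-\eta)/4>3\eta.$$
With (1), this proves property 3. □

**Lemma 5.** *Always $N(\delta)\le C\delta^{-d^*}\ln^D(1/\delta)$. If $\mu_c$ is concave, then $N(\delta)\le C\delta^{-d/2}$.*

*Proof.* Suppose first that $\mu_c$ is concave. Let $\Gamma=\mu^*\mu_c-\mu_r=\mu_c\Delta\ge0$. For $v\in E_x$, property 1 gives
$$\Gamma(x+v)+\Gamma(x-v)\le2\Gamma(x)+\delta.$$
Hence $x+E_x\subseteq X_{C\delta}$, a set of volume at most $C\delta^{D-d}$. By property 3, the sets $x+E_x$ are pairwise disjoint, and so are the sets $W_x$. By property 2, $\operatorname{vol}(E_x)\operatorname{vol}(W_x)=c\delta^D$. The Cauchy–Schwarz inequality yields
$$c\,|S|^2\delta^D\le\Big(\sum_x\operatorname{vol}E_x\Big)\Big(\sum_x\operatorname{vol}W_x\Big)\le C\delta^{D-d},$$
which is the second claim.

In general, properties 1 and 2 put the semi-axes $a_1,\dots,a_D$ of $E_x$ in $[c\delta,C]$. Rounding them to powers of two splits $S$ into $C\ln^D(1/\delta)$ classes. Fix a class. There is $b\in[0,1]^D$ such that, throughout the class, $a_i$ is within a constant factor of $\delta^{1-b_i}$.

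Fix $s\in[0,1]$ and let $h=\delta^{1-s}\ge\delta$. Cover $S\subseteq X_{4Mh}$ by $Ch^{-d}$ balls of radius $h$. For the points of the class in one ball, consider
$$Y_x=x+\big(E_x\cap\mathcal B(h)\big)+hW_x.$$
These sets lie in a common ball of radius $Ch$. They are disjoint, because $p+h\theta=p'+h\theta'$ would contradict property 3.

Along the $i$-th principal direction of $E_x$, the convex set $Y_x$ extends from its centre, in both senses, by at least $\min\{a_i,h\}$ and by at least $ch\delta/a_i$. It contains the cross-polytope spanned by these segments, so
$$\operatorname{vol}Y_x\ge c\prod_i\max\big\{\min\{a_i,h\},\ h\delta/a_i\big\}.$$
The number of points of the class in one ball is therefore at most
$$C\prod_i\min\big\{\max\{h/a_i,1\},\ a_i/\delta\big\}\le C\delta^{-\Psi_b(s)}.$$
So the class has at most $C\delta^{-d(1-s)-\Psi_b(s)}$ points, for every $s$. Replacing any $b_i>1/2$ by $1/2$ does not decrease $\Psi_b$ on $[0,1]$. The best $s$ thus gives at most $C\delta^{-d^*}$ points. □

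**Step 3.** Let $k_0=\lfloor(\log_2B)/(q+2)\rfloor$. Draw in advance the samples for every possible centre and both calls of Estimate in phases $k\le k_0$. This gives at most $4B^{D/2}$ sample means. By Hoeffding's inequality, all are within their $\varepsilon$ of the truth, except with probability $8B^{-2}$. That event contributes at most $C$ in Lemma 2. Condition on accurate samples; the selection coins remain independent.

The true function then stays in $\mathcal F$, so each estimate has error at most $4\kappa\varepsilon$ on $S_k$. Hence $|\hat\mu-\mu|\le8\kappa\varepsilon/\lambda^2$ there. The ratio is $2L/\lambda^2$-Lipschitz, as in [17, Lemma 1]. So the value of $\hat\mu$ at a centre is within $M\varepsilon$ of $\mu$ on the whole cube. A cube containing an optimal arm therefore survives, and all surviving cubes lie in $X_{4M\varepsilon}$. Consequently $S_k\subseteq X_{4M\delta}$ with $\delta=2\varepsilon$, and its points are at least $\delta/4$ from the boundary.

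We now count selections in a phase $k\ge2$; the first two phases have at most $2^D$ centres each. Consider an iteration of Estimate with current set $U$, selection probability $p$ and selected set $Q$. For $x\in U$, let $I_x$ be the event that $x$ is free over $Q\setminus\{x\}$.

After the iteration, every member of $\mathcal F$ is within $\delta$ of $f$ on $Q$. If $x$ remains in $U$, two members differ by more than $2\kappa\delta$ at $x$, so $I_x$ holds. The selected arms for which $I_x$ holds are each free over the others, so Lemma 3 bounds their number by $2N(\delta)$. Since $I_x$ is independent of the coin of $x$,
$$p\sum_{x\in U}\mathbb P(I_x)\le2N(\delta).$$
The next iteration uses probability $2p$, so it selects at most $4N(\delta)$ arms in expectation. The first iteration selects at most one in expectation. Each call thus selects at most $1+4kDN(\delta)$ arms in expectation.

By Lemma 5, phase $k\le k_0$ contributes at most $C(\ln B)^{D+2}2^{k(q+1)}$ to the expected sum of gaps. Every later pull has gap at most $4M2^{-k_0}$. Lemma 2 gives
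$$\mathcal R(B)\le C(\ln B)^{D+2}2^{k_0(q+1)}+CB2^{-k_0},$$
as required in settings I and II. In III and IV the same computation applies with $|S_k|\le C2^{kd}$ measured arms, since $S_k$ is an $\varepsilon$-separated subset of $X_{8M\varepsilon}$. □

## 4 Lower bound analysis

We now show that none of the four exponents can be lowered.

**Theorem 2.** *There are constants $Z_0,B_0,c>0$, depending only on $D,d,L,\lambda$, with the following property. In each of the four settings, for every $B\ge B_0$ and every policy, some instance of zooming dimension at most $d$ with multiplier $Z_0$ has*
$$\mathcal R(B)\ge cB^{\frac{q+1}{q+2}}.$$
*In settings I and II this holds even with deterministic costs known to the learner.*

*Proof.* Constants in this section do not depend on $Z$. Step 1 is the usual change-of-measure argument. Step 2 builds bumps that preserve convexity, Step 3 defines the instances, and Step 4 checks their zooming dimension.

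**Step 1.** For every small $\delta=2^{-k}$ we will build instances indexed by $y\in S$, with $|S|\ge c\delta^{-q}$, together with disjoint sets $O_y$ and a reference observation law for each arm. In instance $y$:

- every arm outside $O_y$ has the reference law and gap at least $c\delta$;
- at every arm in $O_y$, $\mathrm{KL}(\text{reference law}\,\|\,\text{true law})\le C_1\delta^2$.

This suffices. Since $q>0$, we can choose $\delta$ of order $B^{-1/(q+2)}$ such that $|S|\ge2$ and $B\le|S|/(8C_1\delta^2)$. The first $n=\lfloor B\rfloor$ rounds are always played. Let $n_y$ count the pulls in $O_y$ among them. Under the reference laws, some $y$ has $\mathbb E_0n_y\le n/|S|$. The chain rule and Pinsker's inequality give
$$\mathbb E_yn_y\le\mathbb E_0n_y+n\sqrt{C_1\delta^2\,\mathbb E_0n_y/2}\le3n/4.$$
By Lemma 2, the regret on instance $y$ is at least $c\delta B-C$.

**Step 2.** Given integers $0\le k_i\le k/2$, define
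$$a_i=2^{k_i}\delta,\qquad R_i=4^{k_i}\delta\le1,\qquad \mathcal G=\prod_{i=1}^D\{0,a_i,\dots,R_i-a_i\},\qquad \|v\|_a^2=\sum_i\frac{v_i^2}{a_i^2}.$$
Let $\psi(x)=\sum_i\psi_i(x_i)$, where $\psi_i(u)=u^2/(2R_i)$ for $|u|\le R_i$ and $\psi_i(u)=|u|-R_i/2$ otherwise. This function is convex and $\sqrt D$-Lipschitz. For any point $y$ let
$$\beta_y(x)=\frac\delta2\Big(\frac12-\|x-y\|_a\Big)_+^2,\qquad O_y=\{x:\|x-y\|_a<1/2\}.$$
The bump $\beta_y$ has height $\delta/8$, vanishes outside $O_y$, and is $\frac12$-Lipschitz. The sets $O_y$, $y\in\mathcal G$, are disjoint.

**Lemma 6.** *For $y\in\mathcal G$, the function $\psi-\beta_y$ is convex on $\mathbb R^D$.*

*Proof.* The open box $\prod_i(-R_i,R_i)$ contains the closure of $O_y$. On this box $\psi=\frac\delta2\|x\|_a^2$, so $\psi-\beta_y$ is an affine function plus $\frac\delta2\varphi(\|x-y\|_a)$. Here $\varphi(u)=u-\frac14$ for $u\le\frac12$ and $\varphi(u)=u^2$ otherwise. Since $\varphi$ is convex and increasing, $\psi-\beta_y$ is convex on the box. Outside the closure of $O_y$ it equals $\psi$. It is thus locally convex everywhere, hence convex. □

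**Step 3.** We choose the index set $S$ and a plateau $P$ with $S\subseteq P\subseteq\mathcal A$. In settings I, III and IV let $P=[0,\delta^{1-d/D}]^D$.

In setting I take all $k_i=\lfloor kd/(2D)\rfloor$ and $S=\mathcal G$. Then $|S|\ge2^{-D}\delta^{-d/2}$.

In settings III and IV take all $k_i=0$ and $S=P\cap\delta\mathbb Z^D$. Then $|S|\ge\delta^{-d}$, and the sets $O_y$ are again disjoint.

In setting II take $P=S$, with $S$ given by the next lemma. Different coordinates are used at different scales, which keeps $S$ thin at every scale.

**Lemma 7.** *For large $k$ there are $k_1,\dots,k_D$ and $S\subseteq\mathcal G$ such that $|S|\ge2^{-D-1}\delta^{-d^*}$ and, for every power of two $h\in[\delta,1]$, the set $S$ is covered by at most $h^{-d}$ cubes of side $h$.*

*Proof.* Let $b$ attain the maximum in Definition 2 and put $k_i=\lfloor kb_i\rfloor$. The points of $\mathcal G$ are given by
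$$x_i=\delta\sum_{j=k_i}^{2k_i-1}\xi_{ij}2^j,\qquad \xi_{ij}\in\{0,1\}.$$
For an integer $0\le j_0\le k$, the number of digits $\xi_{ij}$ with $j<j_0$ is
$$\sum_i\min\{(j_0-k_i)_+,k_i\}\ \ge\ k\Psi_b(j_0/k)-D\ \ge\ kd^*-d(k-j_0)-D. \tag{2}$$
Taking $j_0=k$ shows that there are at least $m=\lfloor kd^*\rfloor-D$ digits. Let $S$ consist of the $2^m$ points obtained by varying $m$ digits with the smallest $j$ and setting the others to zero. By (2), at most $d(k-j_0)$ varying digits have $j\ge j_0$. These digits determine the half-open dyadic cube of side $2^{j_0-k}$ containing the point. □

For example, when $d=1$ and $D=2$, the grid has about $\delta^{-1/2}$ rows, spaced $\delta^{1/2}$ apart. Each row has length about $\delta^{1/2}$ and holds about $\delta^{-1/4}$ points.

Let $\rho(x)=\operatorname{dist}(x,P)$, which is convex when $P$ is a cube. Instance $y$ has means
$$\mu_r(x)=\tfrac12\,e^{-\alpha(\|x\|^2+H_r(x))},\qquad \mu_c(x)=\tfrac{1+\lambda}2\,e^{-\alpha(\|x\|^2+H_c(x))},$$
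where $\alpha>0$ is a small constant and $H_r,H_c$ are as follows.

| Setting | $H_r$ | $H_c$ |
|---|---|---|
| I | $\psi-\beta_y+\rho$ | $\psi$ |
| II | $\psi-\beta_y$ | $\psi-\rho$ |
| III | $\rho$ | $\beta_y$ |
| IV | $\psi(\cdot-y)-\beta_y+\rho$ | $\psi(\cdot-y)$ |

All entries are bounded and Lipschitz on $\mathcal A$, with constants depending only on $D$. For small $\alpha$, both means are therefore $L$-Lipschitz, with $\mu_r\in[\frac14,\frac34]$ and $\mu_c\in[\frac{1+3\lambda}4,\frac{3+\lambda}4]$.

Every $H_r$ is convex, by Lemma 6 and the convexity of $\rho$ outside setting II. In IV we apply the lemma to $\psi-\beta_0$ and translate. In I and IV, $H_c$ is convex too.

Convexity of an entry makes the corresponding mean concave. Indeed, let $H$ be $\|x\|^2$ plus that entry, and let $\xi$ be a subgradient at $x$, with $\|\xi\|\le C$. Then $H(x+v)\ge H(x)+\xi\cdot v+\|v\|^2$. For $x,x+v\in\mathcal A$ and small $\alpha$, the number $z=\alpha\,\xi\cdot v$ satisfies $|z|\le\frac12$ and $z^2\le\alpha\|v\|^2$. Hence
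$$e^{-\alpha H(x+v)}\le e^{-\alpha H(x)}e^{-z-z^2}\le e^{-\alpha H(x)}(1-z).$$
So $e^{-\alpha H}$ has an affine majorant touching it at every point, and is concave.

In all four settings the ratio is
$$\mu=\frac{e^{\alpha(\beta_y-\rho)}}{1+\lambda},$$
which is largest at $y$. Let $\Delta_0=\delta/8-\beta_y+\rho$. For small $\alpha$ we have $\Delta=\mu^*(1-e^{-\alpha\Delta_0})\ge\alpha\Delta_0/4$. In particular, $\Delta\ge\alpha\delta/32$ outside $O_y$.

In I, II and IV use Bernoulli rewards and deterministic costs. In III use deterministic rewards and Bernoulli costs. The reference laws are obtained by replacing $\beta_y$ with zero. They do not depend on $y$; in IV this is because $\psi(\cdot-y)$ cancels in the observed ratio. The observed means change only on $O_y$, and by at most $C\delta$. The Bernoulli means stay away from $0$ and $1$, so the divergence condition of Step 1 holds. In I and II the cost does not depend on $y$, so revealing it gives no information about $y$.

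**Step 4.** Since $\Delta\ge\alpha\Delta_0/4$, it remains to cover $\{\Delta_0\le h\}$ by $Ch^{-d}$ balls of radius $h$, for each $h\le1$.

Suppose $h\ge\delta/8$. The set lies within distance $h$ of $P$. In setting II, Lemma 7 gives the cover. In the other settings $C(1+\delta^{1-d/D}/h)^D\le Ch^{-d}$ balls suffice.

Suppose $h<\delta/8$ and $\Delta_0(x)\le h$. In setting II, let $y'$ be a point of $S$ nearest to $x$. If $y'\ne y$, then $\beta_y(y')=0$, so $\beta_y(x)\le\rho(x)/2$ and $\Delta_0(x)\ge\delta/8$, a contradiction. Hence $\|x-y\|=\rho(x)\le h$, and one ball suffices.

In the other settings all $a_i$ are equal. Since $\Delta_0(x)<\delta/8$, we have $u=\|x-y\|_a<\frac12$, and
$$h\ge\frac\delta8-\beta_y(x)=\frac\delta2u(1-u)\ge\frac{\delta u}4.$$
So $\|x-y\|\le4ha_1/\delta$. This ball is covered by $C(a_1/\delta)^D\le C\delta^{-d/2}\le Ch^{-d}$ balls of radius $h$. □

## 5 Conclusions and future works

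For concave rewards, the zooming dimension in the BCAB regret bound can be replaced by $d/2$ when costs are concave and by $d^*(d,D)$ when costs are known. Neither value can be lowered. With concave costs the gain requires more than the ratio: in the instances of setting IV, each mean carries information about the location of the peak, and this information cancels in the quotient.

Three questions remain. The upper and lower bounds differ by logarithmic factors, and our constants are not optimized in $D$ or $\lambda$. The upper bounds have not been established for the annulus definition of the zooming dimension. Finally, Definition 2 determines $d^*$ for every $d$, but we give closed forms only when $d\le1$ or $d$ divides $D$.
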